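# Sharp growth and convergence thresholds for the implicit discretization of inclusions governed by maximal monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the implicit Euler scheme, on uniform meshes with $m$ steps, for inclusions governed by maximal monotone operators in a Hilbert space. The operators are Lipschitz in time for the local version of Vladimirov's pseudo-distance, and their domains meet a fixed ball. We determine how far the usual bound on the minimal section can be weakened. If it is dropped, the iterates are $O(\sqrt{\log m})$, and this order is attained. Suppose instead that the resolvent of index $\lambda$ moves bounded parts of the domains by $O(\omega(\lambda))$, where $\omega$ is nondecreasing, $\omega(0^+)=0$ and $\omega(\lambda)\ge\sqrt\lambda$. Then the scheme converges for all such families if, and only if, $\omega(\lambda)/(\lambda\sqrt{\log(1/\lambda)})$ is integrable at $0$. The limit need not be absolutely continuous. The examples are infinite-dimensional.

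**Key words.** maximal monotone differential inclusions, Vladimirov's pseudo-distance, discrete approximations, catching-up algorithm, lower bounds

**AMS subject classifications.** 34G25, 47H05, 47J35, 49M25, 65J08

## 1 Introduction

Let $A(t)$, $t\in[0,1]$, be maximal monotone operators on a real Hilbert space $\mathrm H$. Solutions of

$$-\dot x(t)\in A(t)x(t)\quad\text{a.e. } t\in[0,1],\qquad x(0)=\mathrm x_0,\tag{1.1}$$

are usually constructed from the recursion

$$\mathrm x_m^0=\mathrm x_0,\qquad \mathrm x_m^i=J_h^{t_i}\mathrm x_m^{i-1},\qquad\text{where } J^t_\lambda=(I+\lambda A(t))^{-1},\ h=1/m,\ t_i=ih.\tag{1.2}$$

For normal cones, this is Moreau's catching-up algorithm [9]. We write $x_m$ for the piecewise linear interpolant of the iterates.

Vladimirov [12] measured the variation of $A(t)$ by a pseudo-distance and treated domains with nonempty interior. Kunze and Monteiro Marques [8] allowed arbitrary domains, assuming that the element of minimal norm of $A(t)\mathrm x$ grows at most linearly in $\mathrm x$. Briceño-Arias, Hoang and Peypouquet [4] localized both hypotheses for controlled operators $A(t)=F(t,\cdot,u(t))$. Their conditions are:

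- $(E1)$, Lipschitz continuity in time on every ball;
- $(E2)$, boundedness of the minimal section on bounded sets;
- $(E3)$, a condition on the distance from the origin to the domains and on the variation of $J^t_h(0)$.

Their existence theorem, and their direct method for the Mayer problem, rest on a uniform bound for the iterates (1.2).

Later work retains a growth condition on the minimal section; see [1, 11]. Its coefficient may be merely integrable in time, as shown in [5] in finite dimensions and in [7] in Hilbert spaces. We ask how much of $(E2)$ the scheme needs. We are not aware of earlier sharp estimates for (1.2) in its absence.

### Overview of our main results

Condition $(E2)$ is equivalent to the case $\omega(\lambda)=\lambda$ of

$$\|\mathrm x-J^t_\lambda\mathrm x\|\le\beta(r)\,\omega(\lambda)\quad\text{for } t\in[0,1],\ \lambda\in(0,1],\ \mathrm x\in\operatorname{dom}A(t),\ \|\mathrm x\|\le r.\tag{1.3}$$

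We call $\omega:(0,1]\to(0,\infty)$ a *gauge* if it is nondecreasing, $\omega(0^+)=0$ and $\omega(\lambda)\ge\sqrt\lambda$. The decisive condition turns out to be

$$\int_0^{1/2}\frac{\omega(\lambda)}{\lambda\sqrt{\log(1/\lambda)}}\,d\lambda<\infty .\tag{1.4}$$

Our first contribution, in Section 3, consists of two upper bounds. Both assume $(E1)$ and that all the domains meet a fixed ball.

- Without any further hypothesis, $\max_i\|\mathrm x^i_m\|=O(\sqrt{\log m})$ (Theorem 3.4).
- If (1.3) holds for a gauge satisfying (1.4), then $x_m$ converges uniformly for every $\mathrm x_0\in\operatorname{dom}A(0)$. The limit is the absolutely continuous solution of (1.1) whenever there is one (Theorem 3.5).

Our second contribution, in Section 4, shows that neither bound can be improved. The examples satisfy $(E3)$, and they satisfy $(E1)$ with a constant independent of the ball.

- The iterates can obey $\|\mathrm x^i_m\|\ge t_i\sqrt{\log m}-4$ for all large $m$ and all $i$ (Theorem 4.4).
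- For every gauge violating (1.4), there is a family satisfying (1.3), with domains in a fixed compact set, for which $x_m(t)$ has no weak limit at any $t>0$ (Theorem 4.5).

In particular, within this class, the bound $O(\lambda)$ in $(E2)$ can be relaxed to $O\big((\log(e/\lambda))^{-\kappa}\big)$ without losing convergence exactly when $\kappa>1/2$. Section 5 records a consequence for the direct method of [4].

Without $(E2)$, each dyadic time scale can contribute to the motion. For the upper bounds, we build approximate solutions by adding a time derivative of order $2/3$, and we show that their residual is bounded in every dyadic frequency band. For the lower bounds, we excite all these bands at resonance.

Several tools are classical. We use the range criterion of Brézis, Crandall and Pazy [3], and exponentially weighted spaces with the Fourier–Laplace transform, as in [10]. The passage from $\ell^2$ tails to $\ell^1$ sums follows the proof of Bernstein's theorem on absolutely convergent Fourier series, and Section 4 uses a lacunary series; see [13] for both. The integral (1.4) is the one in Fernique's continuity criterion for Gaussian processes [6], although no probability is involved here.

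## 2 Preliminaries

### 2.1 Maximal monotone operators

We denote by $\mathbb B$ the closed unit ball, by $N(\cdot;\mathrm Q)$ the normal cone to a convex set $\mathrm Q$, and by $\mathrm B_\eta$ the Yosida approximation of an operator $\mathrm B$. The local pseudo-distance of [4] is

$$\operatorname{dis}_r(\mathrm A,\mathrm B)=\sup\Big\{\frac{\langle \mathrm y-\bar{\mathrm y},\bar{\mathrm x}-\mathrm x\rangle}{1+\|\mathrm y\|+\|\bar{\mathrm y}\|}\ \Big|\ \mathrm y\in \mathrm A\mathrm x,\ \bar{\mathrm y}\in\mathrm B\bar{\mathrm x},\ \mathrm x,\bar{\mathrm x}\in r\mathbb B\Big\}.\tag{2.5}$$

We use the following facts on maximal monotone operators [2, Chapter II]. The closure of $\operatorname{dom}\mathrm A$ is convex. The sum $\mathrm A+\mathrm B$ is maximal if $\operatorname{dom}\mathrm A$ meets the interior of $\operatorname{dom}\mathrm B$. Resolvents are nonexpansive, and so

$$\|\mathrm x-(I+\lambda\mathrm A)^{-1}\mathrm x\|\le2\|\mathrm x-\mathrm p\|+\lambda\|\mathrm q\|\quad\text{whenever }\mathrm q\in\mathrm A\mathrm p.\tag{2.6}$$

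**Lemma 2.1** ([3], [2, Théorème 2.4]) *Let $\mathrm A,\mathrm B$ be maximal monotone, $c>0$ and $\mathrm f\in\mathrm H$. Let $\mathrm x_\eta$ solve $c\mathrm x+\mathrm A\mathrm x+\mathrm B_\eta\mathrm x\ni\mathrm f$. If $\mathrm B_\eta\mathrm x_\eta$ stays bounded as $\eta\to0$, then $\mathrm f$ is in the range of $cI+\mathrm A+\mathrm B$.*

### 2.2 A weighted space

Let $\mathcal H=L^2((0,\infty),e^{-2t}dt;\mathrm H)$, with product $\langle\cdot,\cdot\rangle_*$ and norm $\|\cdot\|_*$. Its elements are extended by zero to $t<0$. The transform

$$\hat\phi(s)=(2\pi)^{-1/2}\int_0^\infty e^{-st}\phi(t)\,dt,\qquad s=1+\mathrm i\xi,$$

is an isometry into $L^2(d\xi)$. By the Paley–Wiener theorem, a bounded analytic function on $\operatorname{Re}s>1$ that is real on the real axis acts on $\mathcal H$ as a multiplier. The delay $S_\tau\phi=\phi(\cdot-\tau)$ has multiplier $e^{-s\tau}$.

For $k\ge0$, let $[\phi]_k$ be the $L^2$ norm of $\hat\phi$ on $\{2^k\le|s|<2^{k+1}\}$. Then $\langle\phi,\psi\rangle_*\le\sum_k[\phi]_k[\psi]_k$.

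If $|s|\ge R\ge1$, the mean of $1-e^{-s\tau}$ over $\tau\in(0,4/R)$ has modulus at least $1/2$. By Jensen's inequality, for every weight $\rho\ge0$,

$$\int_{|s|\ge R}\rho\|\hat\phi\|^2d\xi\le4\sup_{0<\tau\le4/R}\int\rho\,|1-e^{-s\tau}|^2\|\hat\phi\|^2d\xi.\tag{2.7}$$

For a nondecreasing function $\mu\ge0$, we set

$$\delta_j=2^{-2^j},\qquad\Sigma_J(\mu)=\sum_{j\ge J}2^{j/2}\mu(\delta_j).\tag{2.8}$$

Splitting the integral at the points $\delta_j$ shows that (1.4) is equivalent to $\Sigma_0(\omega)<\infty$. Since $\delta_j^{1/2}=\delta_{j-1}$, this property is unaffected when $\omega(\lambda)$ is replaced by $\omega(\lambda^{1/32})$.

**Lemma 2.2** *Let $0<\tau\le1$, and let $\phi:[0,\tau]\to N\mathbb B$ be continuous, with modulus of continuity $\mu$. Set $\psi(t)=e^{2t}\phi(t)\mathbf 1_{[0,\tau]}(t)$, so that $\int_0^\tau\langle g,\phi\rangle dt=\langle g,\psi\rangle_*$ for $g\in\mathcal H$. Then, with an absolute constant $C$,*

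$$\|\psi\|_*\le CN\sqrt\tau\qquad\text{and}\qquad\sum_{k\ge2^J}[\psi]_k\le C\tau^{1/4}\big(\Sigma_J(\mu)+N2^{-J}\big)\quad\text{for }J\ge0.$$

**Proof.** The first bound is clear. For $\delta\le2$ we have $\|\psi-S_\delta\psi\|_*^2\le C(\tau\mu(\delta)^2+N^2\min\{\tau,\delta\})$. Since $\mu(4\delta)\le4\mu(\delta)$, inequality (2.7) with $\rho=1$ and $R=1/\delta_j$ gives

$$\Big(\sum_{k\ge2^j}[\psi]_k^2\Big)^{1/2}\le C\tau^{1/4}\big(\mu(\delta_j)+N\delta_j^{1/4}\big).$$

Apply the Cauchy–Schwarz inequality on each range $2^j\le k<2^{j+1}$, and sum over $j\ge J$. △

## 3 Growth and convergence

### 3.1 Assumptions and discussion

We work with the following hypotheses.

$(E1)$ For each $r>0$ there is $\alpha(r)>0$ such that $\operatorname{dis}_r(A(t),A(t'))\le\alpha(r)|t-t'|$ for all $t,t'$.

$(D)$ There is $\theta>0$ such that $\operatorname{dist}(0;\operatorname{dom}A(t))<\theta$ for all $t$.

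$(E2_\omega)$ For each $r>0$ there is $\beta(r)>0$ such that (1.3) holds.

Condition $(E3)$ of [4] consists of $(D)$, imposed at the mesh points, and of

$$\sup_m\sum_{i=1}^m\|J_h^{t_i}(0)-J_h^{t_{i-1}}(0)\|<\infty.$$

We do not use this last requirement in the present section. Condition $(E2)$ implies $(E2_\omega)$ for every gauge, but the latter is much weaker. For instance, it holds with $\omega(\lambda)=\sqrt\lambda$ if $A(t)=\partial\Phi_t$ and the functions $\Phi_t$ are uniformly bounded on their domains, however steep they are.

We first reduce to bounded domains and a global Lipschitz condition.

**Lemma 3.1** *Assume $(E1)$ and $(D)$. Fix $r\ge\theta+3$ and set $\widetilde A(t)=A(t)+N(\cdot;r\mathbb B)$.*

*i) The operators $\widetilde A(t)$ are maximal monotone. There is $L$ such that, for $\mathrm y\in\widetilde A(t)\mathrm x$ and $\bar{\mathrm y}\in\widetilde A(t')\bar{\mathrm x}$,*

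$$\langle\mathrm y-\bar{\mathrm y},\mathrm x-\bar{\mathrm x}\rangle\ge-L|t-t'|(1+\|\mathrm y\|+\|\bar{\mathrm y}\|).\tag{3.9}$$

*ii) There is $K_0$ such that every graph $\operatorname{gph}A(t)$ contains a pair $(\mathrm p,\mathrm q)$ with $\|\mathrm p\|\le\theta+1$ and $\|\mathrm q\|\le K_0$.*

*iii) Suppose also that $(E2_\omega)$ holds. There is $C$ such that, for all $t$, $\mathrm x\in\operatorname{dom}\widetilde A(t)$ and $\lambda\in(0,1]$, some $(\mathrm p,\mathrm q)\in\operatorname{gph}\widetilde A(t)$ satisfies $\|\mathrm p-\mathrm x\|\le C\omega(\lambda)$ and $\|\mathrm q\|\le C/\lambda$.*

**Proof.** For i), maximality follows from $(D)$. Take a finite $1/\alpha(r)$-net of $[0,1]$ and, at each of its points, a pair $(\mathrm p,\mathrm q)$ in the graph of $A$ with $\|\mathrm p\|<\theta$. Let $\mathrm y=\mathrm y'+\kappa\mathrm x/r$, with $\mathrm y'\in A(t)\mathrm x$, $\|\mathrm x\|=r$ and $\kappa\ge0$. Using $(E1)$ with the nearest point of the net,

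$$2r(\|\mathrm y\|+\|\mathrm q\|)\ge\langle\mathrm y-\mathrm q,\mathrm x-\mathrm p\rangle\ge\kappa(r-\theta)-(1+\|\mathrm y\|+\kappa+\|\mathrm q\|).$$

Hence $\kappa$ and $\|\mathrm y'\|$ are at most $C(1+\|\mathrm y\|)$. Now (3.9) follows from $(E1)$ and the monotonicity of the normal cone.

For ii), we record an estimate that will be used again. Given $\mathrm q\in\widetilde A(t)\mathrm p$ and $\lambda>0$, put

$$\mathrm p'=(I+\lambda\widetilde A(t'))^{-1}(\mathrm p+\lambda\mathrm q),\qquad\mathrm q'=\mathrm q+(\mathrm p-\mathrm p')/\lambda\in\widetilde A(t')\mathrm p'.$$

With $d=\|\mathrm p-\mathrm p'\|$ and $\tau=|t-t'|$, inequality (3.9) gives $d^2\le L\tau\lambda(1+2\|\mathrm q\|)+L\tau d$. Thus

$$\|\mathrm p-\mathrm p'\|^2\le2L\tau\lambda(1+2\|\mathrm q\|)+L^2\tau^2.\tag{3.10}$$

Apply this to pairs with $\|\mathrm p\|<\theta$ chosen on a finite $1/(2L)$-net, with $\lambda=1/(2+4\|\mathrm q\|)$. Then $d<1$, so $\mathrm p'$ is interior to $r\mathbb B$, and ii) follows.

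For iii), let $\kappa=\beta(r+1)\omega(\lambda)$. If $\kappa>1$, the pair from ii) suffices. Otherwise, take $\mathrm p_0\in\operatorname{dom}A(t)$ with $\|\mathrm p_0\|<\theta$. The point $\mathrm x'=(1-\kappa)\mathrm x+\kappa\mathrm p_0$ lies in the closure of $\operatorname{dom}A(t)$, and $\|\mathrm x'\|\le r-3\kappa$. Therefore $\mathrm p=J^t_\lambda\mathrm x'$ satisfies $\|\mathrm p-\mathrm x'\|\le\kappa$ and $\|\mathrm p\|<r$. Take $\mathrm q=(\mathrm x'-\mathrm p)/\lambda$. △

### 3.2 Comparison curves

In this subsection $\widetilde A$ is as in Lemma 3.1, with $\widetilde A(t)=\widetilde A(1)$ for $t>1$. The constants $C$ depend only on $L$ and $r$.

**Proposition 3.2** *Let $t_*\in[0,1]$, $\mathrm q\in\widetilde A(t_*)\mathrm p$, $K=1+\|\mathrm q\|$ and $0<\epsilon\le\nu\le1$. There are $z,\zeta,g\in\mathcal H$, with $\dot\zeta\in\mathcal H$ and $z=\zeta+\epsilon\dot\zeta$, such that*

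$$-\dot\zeta(t)-g(t)\in\widetilde A(t_*+t)(\mathrm p+z(t))\quad\text{a.e.},$$

*and the following hold.*

*i) We have $[g]_k\le C\min\{\sqrt K,\nu2^k\}$ for all $k$. Moreover, $\|g\|_*^2\le CK\log(2/\epsilon)$ and $\|\dot\zeta\|_*^2\le CK\nu^{-2}\epsilon^{-1/2}$.*

*ii) The functions $z$ and $\zeta$ vanish at $0$, take values in $2r\mathbb B$, and are $\frac16$-Hölder on $[0,1]$ with constant $C\sqrt K/\nu$.*

*iii) For all $\tau>0$, $\int_0^\tau\langle g,z\rangle dt\ge0$.*

*iv) As $\epsilon\to0$ with the other data fixed, $\zeta$ converges uniformly on $[0,1]$.*

**Proof.** Let $\mathcal A$ be the operator on $\mathcal H$ that acts pointwise by $\widetilde A(t_*+t)(\mathrm p+\cdot)$. The pointwise resolvents are bounded, and they are continuous in $t$ by (3.10). Hence $\mathcal A$ is maximal monotone.

Consider the multipliers

$$D(s)=\frac{s}{1+\epsilon s},\qquad M_\eta(s)=\frac{\nu s^{2/3}}{1+\eta\nu s^{2/3}}\quad(\eta\ge0).$$

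On its natural domain $M_0$ is maximal monotone, and $M_\eta$ is its Yosida approximation. For $\operatorname{Re}s=1$,

$$|D|\le|s|,\qquad\operatorname{Re}D\ge\max\{\tfrac12,\epsilon|D|^2\},\qquad|M_\eta|\le\min\{\nu|s|^{2/3},\,2\operatorname{Re}M_\eta\}.$$

We study the equation

$$Dz+M_\eta z+\mathcal Az\ni0.\tag{3.11}$$

By strong monotonicity it has at most one solution, and it has one when $\eta>0$. Any solution takes values in $2r\mathbb B$.

*Step 1: existence for $\eta=0$.* Let $z$ solve (3.11) for some $\eta\ge0$. Put $w=-Dz-M_\eta z$, $Y=K+\|w\|_*$ and $\rho=\operatorname{Re}(D+M_\eta)$. Let $0<\tau\le4$. For $t>\tau$, apply (3.9) to the values at $t$ and $t-\tau$. For $t<\tau$, comparison with $(\mathrm p,\mathrm q)$ gives

$$\langle w(t),z(t)\rangle\ge-L\tau(K+\|w(t)\|)-2rK.$$

Integrating, we find

$$\int\rho\,|1-e^{-s\tau}|^2\|\hat z\|^2d\xi=-\langle w-S_\tau w,z-S_\tau z\rangle_*\le C\tau Y.$$

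By (2.7),

$$\int_{|s|\ge R}\rho\|\hat z\|^2d\xi\le CY/R\qquad\text{for all }R\ge1.\tag{3.12}$$

Since $|M_\eta|^2\le2\nu|s|^{2/3}\rho$, summation over $R=2^k$ gives $\|M_\eta z\|_*^2\le CY$. Also $\|Dz\|_*^2\le CY/\epsilon$. Hence $Y\le K+C\sqrt{Y/\epsilon}$, and $Y$ is bounded independently of $\eta$. Lemma 2.1, with $c=1/2$, provides a solution for $\eta=0$.

From now on $z$ is this solution, and we set

$$g=M_0z,\qquad\zeta(t)=\epsilon^{-1}\int_0^te^{-(t-t')/\epsilon}z(t')\,dt'.$$

Then $\dot\zeta=Dz$, $z=\zeta+\epsilon\dot\zeta$ and $\|\zeta(t)\|\le2r$.

*Step 2: high frequencies.* Put $\Omega=(\nu/\epsilon)^{3/4}\ge1$. We now have $|D|^2/\rho\le\min\{2|s|^{4/3}/\nu,1/\epsilon\}$, so (3.12) gives

$$\|\dot\zeta\|_*^2\le CY\sum_{k\ge0}\min\{2^{k/3}/\nu,\ 2^{-k}/\epsilon\}\le CY\Omega^{1/3}/\nu.$$

Consequently $Y\le CK\Omega^{1/3}/\nu$. Substituting this back, and using (3.12) once more,

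$$\epsilon\|\dot\zeta\|_*^2\le CK\nu^{-1}\Omega^{-2/3},\qquad[g]_k^2\le CK(\Omega2^{-k})^{1/3}.\tag{3.13}$$

*Step 3: low frequencies.* Let $z',\zeta',g'$ correspond to $\epsilon'\in[\epsilon/2,\epsilon]$. The operator $\mathcal A$ is monotone, and $\langle\dot\zeta-\dot\zeta',\zeta-\zeta'\rangle_*=\|\zeta-\zeta'\|_*^2$. Therefore

$$\langle M_0(z-z'),z-z'\rangle_*\le-\langle\dot\zeta-\dot\zeta',\epsilon\dot\zeta-\epsilon'\dot\zeta'\rangle_*\le CK\nu^{-1}\Omega^{-2/3},$$

by (3.13). It follows that

$$\Big(\int|s|^{2/3}\|\hat z-\hat z'\|^2d\xi\Big)^{1/2}\le C\sqrt K\,\nu^{-1}\Omega^{-1/3}.\tag{3.14}$$

Since $\Omega^{-1/3}=(\epsilon/\nu)^{1/4}$, summing a geometric series extends (3.14) to every $\epsilon'\le\epsilon$. In particular,

$$[g-g']_k\le C\sqrt K(2^k/\Omega)^{1/3},$$

where $\Omega$ belongs to the larger of the two parameters.

Now let $2^k<\Omega$. The parameter $\epsilon_k=\nu2^{-4k/3}$ lies in $(\epsilon,\nu]$, and its value of $\Omega$ is $2^k$. By (3.13), the $k$-th band of the corresponding residual is at most $C\sqrt K$. By the last estimate, it differs from that of $g$ by at most $C\sqrt K$. We conclude that

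$$[g]_k\le C\sqrt K\min\{1,(\Omega2^{-k})^{1/6}\}\quad\text{for all }k.$$

Together with (3.13) and $[g]_k\le C\nu2^{2k/3}\|z\|_*$, this proves i).

*Step 4: the remaining assertions.* We have $[\zeta]_k\le[z]_k\le C\sqrt K\nu^{-1}2^{-2k/3}$. Hence the $L^1$ norms of $\hat z$ and $\hat\zeta$ on the $k$-th band are at most $C\sqrt K\nu^{-1}2^{-k/6}$. By Fourier inversion, $e^{-t}z(t)$ and $e^{-t}\zeta(t)$ are $\frac16$-Hölder on $\mathbb R$, with constant $C\sqrt K/\nu$. They vanish for $t<0$, which gives ii).

Next, $z$ is a positive multiple of the convolution of $g$ with $t^{-1/3}$. This kernel is a positive mixture of the functions $e^{-at}$, $a>0$. For $f=e^{-at}*g$ we have

$$\int_0^\tau\langle g,f\rangle dt=\int_0^\tau\langle\dot f+af,f\rangle dt\ge0.$$

This gives iii). Finally, (3.14) and (3.13) show that $\zeta$ converges in $\mathcal H$ as $\epsilon\to0$. By ii), the convergence is uniform on $[0,1]$. △

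By a *run* of $A$, or of $\widetilde A$, we mean the piecewise linear interpolant of the corresponding recursion (1.2), started from any point at any mesh time.

**Lemma 3.3** *Let $t_*<t_*+\tau$ be mesh points, and take $z,\zeta,g$ from Proposition 3.2 with $\epsilon=h\le\nu$. Let $x$ be a run on $[t_*,t_*+\tau]$. Suppose that either*

*a) $x$ is a run of $\widetilde A$; or*

*b) $x$ is a run of $A$, $\|\mathrm p+z\|\le r-1$ on $[0,\tau]$, and $m\ge m_0(L)$.*

*Then $\phi=x(t_*+\cdot)-\mathrm p$ and $N=\max_{[0,\tau]}\|\phi\|$ satisfy*

$$\|\phi(\tau)-\zeta(\tau)\|^2\le\|\phi(0)\|^2+2\int_0^\tau\langle g,\phi\rangle dt+CK\nu^{-2}h^{1/8}(1+N).\tag{3.15}$$

**Proof.** To simplify the notation, take $t_*=0$. Put $\chi=\phi-\zeta$, $w=-\dot\zeta-g$ and $W=1+\|\dot\zeta\|+\|g\|$. By Proposition 3.2 i), $\int_0^1W^2dt\le CK\nu^{-2}h^{-1/2}$.

For almost every $t\in(t_{i-1},t_i)$, apply (3.10) with $\lambda=h^{1/4}/(1+2\|w(t)\|)$. We obtain $w'\in\widetilde A(t_i)(\mathrm p+z')$ with

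$$\|z'-z(t)\|\le Ch^{5/8},\qquad\|w'-w(t)\|\le Ch^{3/8}W(t).$$

In case b), $\mathrm p+z'$ is interior to $r\mathbb B$, so $w'\in A(t_i)(\mathrm p+z')$. In both cases, monotonicity gives $\langle\dot\phi+w',\phi(t_i)-z'\rangle\le0$.

Write $\phi(t_i)-z'=\chi+\sigma\dot\phi+c$, where $\sigma=t_i-t$ and $c=\zeta-z'$. Note that $\|c\|\le hW+Ch^{5/8}$. Since $\dot\phi+w'=\dot\chi-g+(w'-w)$, we get

$$\langle\dot\chi,\chi\rangle\le\langle g,\chi\rangle+Ch^{3/8}(1+N)W-\langle\dot\phi+w',\sigma\dot\phi+c\rangle.$$

By Young's inequality, the last term, with its sign, is at most $(\frac h2-\sigma)\|\dot\phi\|^2+C(hW^2+h^{1/4})$. Moreover, $\langle g,\chi\rangle\le\langle g,\phi\rangle-\langle g,z\rangle+hW^2$.

Now integrate over $[0,\tau]$. The term $(\frac h2-\sigma)\|\dot\phi\|^2$ has integral zero, because $\dot\phi$ is constant on each mesh interval. Proposition 3.2 iii) and the bound on $W$ give (3.15). △

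### 3.3 Main results

**Theorem 3.4** *Assume $(E1)$ and $(D)$. For every $\mathrm x_0\in\mathrm H$ there is $C$ such that*

$$\max_{0\le i\le m}\|\mathrm x^i_m\|\le C\sqrt{\log m}\qquad\text{for all }m\ge2.$$

**Proof.** Take $r=\theta+3$ and $\nu=1$. At each mesh time $t_*$, use the pair $(\mathrm p,\mathrm q)$ of Lemma 3.1 ii). By Proposition 3.2 ii), there is $\tau_0>0$, independent of $m$ and $t_*$, such that $\|z\|\le1$ on $[0,\tau_0]$. Thus Lemma 3.3 b) applies on intervals of length at most $\tau_0$ when $m$ is large.

Let $N$ be the maximum of $\|x_m-\mathrm p\|$ on such an interval, with mesh endpoints. It is attained at a mesh point. Using (3.15) up to that point, and $\|g\|_*\le C\sqrt{\log m}$, we obtain

$$(N-2r)_+^2\le\|x_m(t_*)-\mathrm p\|^2+C(1+N)\sqrt{\log m}.$$

Hence $N\le C(\|x_m(t_*)-\mathrm p\|+\sqrt{\log m})$. For large $m$, at most $1+2/\tau_0$ such intervals cover $[0,1]$, and the result follows. △

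**Theorem 3.5** *Assume $(E1)$, $(D)$ and $(E2_\omega)$, where $\omega$ is a gauge satisfying (1.4). For every $\mathrm x_0\in\operatorname{dom}A(0)$, the functions $x_m$ converge uniformly on $[0,1]$ to a function $\bar x$ such that*

$$\|\bar x(t)-\bar x(t')\|\le C\omega(|t-t'|^{1/32}).$$

*If (1.1) has an absolutely continuous solution, that solution is $\bar x$.*

**Proof.** Write $\omega_1(\tau)=\omega(\tau^{1/32})$, so that $\Sigma_0(\omega_1)<\infty$.

*Step 1: equicontinuity.* Fix $r\ge\theta+3$. Let $x$ be a run of $\widetilde A$ that starts in the domain, and let $\mu$ be its modulus of continuity. We claim that

$$\mu(\tau)\le C\omega_1(\tau)\qquad\text{for }0<\tau\le1,\tag{3.16}$$

with $C$ independent of $m$ and of the run. Since $x$ is Lipschitz, $\Sigma=\Sigma_0(\mu)$ is finite.

Let $t_*<t_*+\tau$ be mesh points, and put $\lambda=\tau^{1/16}$. Choose $(\mathrm p,\mathrm q)$ by Lemma 3.1 iii) for the point $x(t_*)$, so that $K\le C\tau^{-1/16}$. Take $\nu=1$. Lemma 2.2 and Proposition 3.2 give

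$$\int_0^\tau\langle g,\phi\rangle dt\le C\sqrt K\,\tau^{1/4}(1+\Sigma),\qquad\|\zeta(\tau)\|\le C\sqrt K\,\tau^{1/6}.$$

Also $Kh^{1/8}\le C\tau^{1/16}$, because $h\le\tau$. Since $\tau^{1/32}\le\omega(\lambda)$, inequality (3.15) yields

$$\|x(t_*+\tau)-x(t_*)\|\le C\sqrt{1+\Sigma}\ \omega(\tau^{1/16}).$$

By linear interpolation, the same bound holds for $\mu(\tau)$ whenever $\tau\ge h$. If $h^2\le\tau<h$, we use $\mu(\tau)\le\mu(h)$ and $h^{1/16}\le\tau^{1/32}$. If $\tau<h^2$, we use $\mu(\tau)\le2r\tau/h\le2r\sqrt\tau$. In all cases,

$$\mu\le C\sqrt{1+\Sigma}\ \omega_1.$$

Therefore $\Sigma\le C\sqrt{1+\Sigma}\,\Sigma_0(\omega_1)$. This bounds $\Sigma$ and proves (3.16).

*Step 2: boundedness.* Take $r=\theta+3$. By (3.16), a run of $\widetilde A$ that starts at a point of the domain of norm less than $\theta$ stays in the interior of $r\mathbb B$ for a time $\tau_0>0$, independent of $m$ and of the starting time. During that time it is also a run of $A$. Since resolvents are nonexpansive, $\|x_m\|$ increases by at most $2r$ between mesh points at distance at most $\tau_0$. Hence the $x_m$ are uniformly bounded.

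We now choose $r$ larger than this bound. Then $x_m$ is a run of $\widetilde A$, and (3.16) applies to it.

*Step 3: convergence.* Use Proposition 3.2 with $t_*=0$, $\mathrm p=\mathrm x_0$, a fixed $\mathrm q\in A(0)\mathrm x_0$ and $\epsilon=1/m$. Denote the resulting curve $\zeta$ by $\zeta_m$. We estimate $[g]_k$ by $C\nu2^k$ for $k<2^J$, and by $C$ for $k\ge2^J$. Lemma 2.2 and (3.16) then give, for every $\tau\le1$,

$$\int_0^\tau\langle g,x_m-\mathrm x_0\rangle dt\le C\big(\nu2^{2^J}+\Sigma_J(\omega_1)+2^{-J}\big).$$

Given $\kappa>0$, choose $J$, and then $\nu$, so that the right-hand side is at most $\kappa^2/2$. By (3.15), and by equicontinuity between mesh points,

$$\limsup_{m\to\infty}\ \max_{[0,1]}\|x_m-\mathrm x_0-\zeta_m\|\le\kappa.$$

For this fixed $\nu$, the curves $\zeta_m$ converge uniformly. As $\kappa$ is arbitrary, $(x_m)$ is a uniformly Cauchy sequence. Its limit inherits (3.16).

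*Step 4: identification.* Let $v$ be an absolutely continuous solution of (1.1), and enlarge $r$ so that $\|v\|<r$. Applying (3.9) at the times $t$ and $t_i$ gives, almost everywhere,

$$\tfrac12\tfrac d{dt}\|x_m-v\|^2\le Lh(1+\|\dot v\|)+(L+\|\dot v\|)\,h\|\dot x_m\|.$$

Since $h\|\dot x_m\|\le C\omega_1(h)\to0$, we obtain $v=\bar x$. △

## 4 Sharpness

### 4.1 Construction and discussion

Let $\ell^2$ be the space of square-summable complex sequences indexed by $k\ge1$, regarded as a real Hilbert space. Let $\Lambda$ be the diagonal operator $(\Lambda b)_k=2^kb_k$. For $g\in\ell^2$, define

$$P_n(g)=\prod_{k\le n}\cosh|g_k|,\qquad\Psi(g)=\sum_{n\ge1}2^{-n}\Big(P_n(g)+\tfrac12|g_n|^2\Big).\tag{4.17}$$

The function $\log\cosh|\cdot|$ is smooth on $\mathbb C$, with Hessian between $0$ and $I$. Hence the $P_n$ are convex, and so is their limit $P_\infty\le e^{\|g\|^2/2}$. The function $\Psi$ is convex and of class $\mathcal C^2$.

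We use $(\nabla\Psi)^{-1}$ as a friction law. Part ii) of the next lemma makes it strong enough to produce $(E1)$. Part iii) says that its average size per coordinate is nevertheless bounded.

**Lemma 4.1** *Let $b=\nabla\Psi(g)$ and $\bar b=\nabla\Psi(\bar g)$.*

*i) Each $b_k$ is a positive multiple of $g_k$. Moreover, $|g_k|\le2^k|b_k|$ and $P_n(g)^2\le1+\sum_{k\le n}4^k|b_k|^2$.*

*ii) With $E=\langle g-\bar g,b-\bar b\rangle$ and $Y=\max\{P_\infty(g),P_\infty(\bar g)\}$,*

$$|g_k-\bar g_k|+2^k|b_k-\bar b_k|\le3\cdot2^{k/2}\sqrt{YE}.$$

*iii) If $|b_k|\le6$ for all $k$, then $\sum_{k\le n}|g_k|\le2n$ for all $n\ge4$.*

**Proof.** Differentiation shows that $b_k$ points in the direction of $g_k$, with

$$|b_k|=2^{-k}|g_k|+\tanh|g_k|\sum_{n\ge k}2^{-n}P_n.$$

With $P_0=1$, we have $P_k^2-P_{k-1}^2=P_k^2\tanh^2|g_k|\le4^k|b_k|^2$. This proves i).

For ii), the quadratic part of $\Psi$ gives $|g_k-\bar g_k|^2\le2^kE$. Let $\mathsf H$ be the mean of $\nabla^2\Psi$ over the segment $[\bar g,g]$, so that $b-\bar b=\mathsf H(g-\bar g)$. Let $e$ be a unit vector in the $k$-th coordinate plane. We have $\nabla^2\cosh|\cdot|\le(\cosh|\cdot|)I$, and $P_\infty\le Y$ on the segment by convexity. Hence $\langle\mathsf He,e\rangle\le3\cdot2^{-k}Y$. The Cauchy–Schwarz inequality for $\mathsf H$ gives $\langle b-\bar b,e\rangle^2\le3\cdot2^{-k}YE$, and ii) follows.

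For iii), part i) gives $P_n\le7\cdot2^n$. Since $e^{|g_k|}\le2\cosh|g_k|$, the sum is at most $n\log4+\log7\le2n$. △

Take $\mathrm H=\mathbb R\times\ell^2$, with points $\mathrm x=(a,c)$. Put

$$G=(\nabla\Psi)^{-1}-\mathrm i\Lambda,\qquad u_k(t)=6\,\mathrm i\,2^{-k}e^{\mathrm i2^kt}.$$

Then $\|u(t)\|=2\sqrt3$ and $\dot u_k(t)=-6e^{\mathrm i2^kt}$. Let $\mathrm Q$ be either the whole space $\mathrm H$ or the compact convex set

$$\mathrm Q=\{(a,c)\mid|a|\le1,\ |c_k|\le12\cdot2^{-k}+\gamma_k(1+\sigma_ka)\text{ for all }k\},\tag{4.18}$$

where the $\gamma_k\ge0$ are square-summable and $\sigma_k=\pm1$. Our operators are

$$A(t)(a,c)=\big(\{0\}\times G(c-u(t))\big)+N((a,c);\mathrm Q).\tag{4.19}$$

For $\mathrm y\in A(t)(a,c)$, we write

$$b=c-u(t)=\nabla\Psi(g),\qquad\mathrm y_k=g_k-\mathrm i2^kb_k+v_k\quad(k\ge1),$$

where $v=(v_0,v_1,\dots)$ is the normal vector.

For $k\ge1$, the component $v_k$ is a nonnegative multiple of $c_k$, and it vanishes if $|c_k|<2|u_k|$. So, when $v_k\ne0$, its angle with $b_k$ is at most $\pi/6$. Measured from $b_k$, the three terms of $\mathrm y_k$ have arguments in $[-\pi/2,\pi/6]$. Therefore

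$$|\mathrm y_k|\ge\tfrac12\big(|g_k|+2^k|b_k|+|v_k|\big),\qquad\langle v_k,b_k\rangle\ge\tfrac12|v_k||b_k|.\tag{4.20}$$

**Proposition 4.2** *The operators (4.19) are maximal monotone. They satisfy $(D)$, $(E3)$, and $(E1)$ with $\alpha$ independent of $r$. The inclusion in (1.1) has no absolutely continuous solution on any nondegenerate interval.*

**Proof.** *Maximality.* Both summands of $G$ are maximal monotone. The Yosida approximation $\mathrm B_\eta$ of $-\mathrm i\Lambda$ multiplies $b_k$ by $(\eta+\mathrm i2^{-k})^{-1}$, which has positive real part. If $b=\nabla\Psi(g)$ and $b+g+\mathrm B_\eta b=f$, Lemma 4.1 i) gives $\langle b+g,\mathrm B_\eta b\rangle\ge0$. So $\|\mathrm B_\eta b\|\le\|f\|$, and $G$ is maximal by Lemma 2.1.

Next, replace the normal cone in (4.19) by its Yosida approximation, and solve $\mathrm x+\mathrm y=\mathrm f$. The solutions are bounded independently of $\eta$, because $0$ is a value of both summands at $(0,u(t))$. The approximate normal vector $v$ has the two properties used to derive (4.20). Thus $\|v\|\le2\|\mathrm f-\mathrm x\|$, and Lemma 2.1 applies again. Since $(0,u(t))\in\operatorname{dom}A(t)$, condition $(D)$ holds as well.

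*Condition $(E1)$.* Let $\mathrm y\in A(t)\mathrm x$, $\bar{\mathrm y}\in A(t')\bar{\mathrm x}$ and $\tau=|t-t'|$. We have $|u_k(t)-u_k(t')|\le6\min\{\tau,2^{1-k}\}$. The normal cone is monotone and $\mathrm i\Lambda$ is skew, so Lemma 4.1 ii) gives

$$\langle\mathrm y-\bar{\mathrm y},\mathrm x-\bar{\mathrm x}\rangle\ge E-18\sqrt{YE}\sum_k2^{k/2}\min\{\tau,2^{1-k}\}\ge E-C\sqrt{YE\tau}\ge-C'Y\tau.$$

By Lemma 4.1 i) and (4.20), $Y\le1+2\|\mathrm y\|+2\|\bar{\mathrm y}\|$.

*Condition $(E3)$.* Let $U_t(a,c)=(a,(e^{\mathrm i2^kt}c_k)_k)$. Then $A(t)=U_tA(0)U_t^{-1}$, so $J^t_h(0)=U_t(a,c)$ with $(a,c)=J_h^0(0)$. Taking the product of $c_k+h\mathrm y_k=0$ with $b_k$ gives $|b_k|<|u_k|$. Hence $|c_k|<2|u_k|$ and $v_k=0$. It follows that $|c_k|=h|\mathrm y_k|\le2h2^k|b_k|\le12h$. Therefore

$$\|J^{t+h}_h(0)-J_h^t(0)\|^2\le144\sum_k\min\{4^kh^2,4\}\min\{h^2,4^{-k}\}\le Ch^2.$$

*Nonexistence.* Suppose that $x=(a,c)$ is an absolutely continuous solution on $[t',t'']$. By (4.20), $\|\Lambda b\|\le2\|\dot x\|$, which is integrable. Integration by parts gives

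$$\int_{t'}^{t''}e^{-\mathrm i2^kt}\dot c_k\,dt=-6(t''-t')+\big[e^{-\mathrm i2^kt}b_k\big]_{t'}^{t''}+\mathrm i\int_{t'}^{t''}e^{-\mathrm i2^kt}2^kb_k\,dt.$$

As $k\to\infty$, the bracket tends to zero, and so do both integrals by dominated convergence. Hence $t'=t''$. △

From now on we start the scheme at $\mathrm x_0=(0,u(0))$, so that $a^0=0$ and $b^0=0$. In coordinates, (1.2) reads $a^i-a^{i-1}=-hv^i_0$ and

$$b^i_k-b^{i-1}_k+h\big(g^i_k-\mathrm i2^kb^i_k+v^i_k\big)=6\int_{t_{i-1}}^{t_i}e^{\mathrm i2^kt}dt.\tag{4.21}$$

Put $\psi^i_k=\operatorname{Re}(e^{-\mathrm i2^kt_i}b^i_k)$.

**Lemma 4.3** *For $1\le i\le m$ and $k\ge1$, the following hold.*

*i) We have $|b^i_k|-|b^{i-1}_k|\le6h-\frac h2|v^i_k|$. In particular, $|b^i_k|\le6$.*

*ii) If $6\cdot4^k\le m$, then $\psi^i_k-\psi^{i-1}_k\ge h(5-|g^i_k|-|v^i_k|)$.*

*iii) If $2^k\ge10m$, then $v^i_k=0$.*

**Proof.** If $b^i_k=0$, then $v^i_k=0$ and i) is clear. Otherwise, take the product of (4.21) with $b^i_k/|b^i_k|$ and use (4.20).

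For ii), let $\vartheta=2^kh$. The coefficient of $b^i_k$ in (4.21) is $1-\mathrm i\vartheta$. Replacing it by $e^{-\mathrm i\vartheta}$ produces an error of at most $3\vartheta^2$, by i). Multiply by $e^{-\mathrm i2^kt_{i-1}}$ and take real parts. The right-hand side contributes $6h\sin\vartheta/\vartheta\ge6h-\vartheta^2$. Since $4\vartheta^2\le h$, we obtain ii).

For iii), we have $\vartheta\ge10$, and (4.20) gives

$$5|b^i_k|\le h|\mathrm y^i_k|=|c^i_k-c^{i-1}_k|\le|b^i_k|+|b^{i-1}_k|+2|u_k|.$$

By induction, $|b^i_k|\le\frac34|u_k|$. Hence $|c^i_k|<2|u_k|$ and $v_k^i=0$. △

### 4.2 Main results

**Theorem 4.4** *For the operators (4.19) with $\mathrm Q=\mathrm H$, and $\mathrm x_0=(0,u(0))$,*

$$\|\mathrm x^i_m\|\ge t_i\sqrt{\log m}-4\qquad\text{for all }m\ge1536\text{ and }0\le i\le m.$$

**Proof.** Here $v=0$. Let $n\ge4$ be the largest integer with $6\cdot4^n\le m$. Lemmas 4.3 ii) and 4.1 iii) give

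$$\sum_{k\le n}(\psi^i_k-\psi^{i-1}_k)\ge h(5n-2n).$$

Hence $\sum_{k\le n}\psi^i_k\ge3nt_i$, and $\|b^i\|\ge3\sqrt n\,t_i$ by the Cauchy–Schwarz inequality. Finally, $9n\ge\log m$ and $\|u(t_i)\|<4$. △

Since resolvents are nonexpansive, any other initial point gives the same growth, up to an additive constant.

**Theorem 4.5** *Let $\omega$ be a gauge for which (1.4) fails. The set (4.18) can be chosen so that the operators (4.19) satisfy $(E2_\omega)$ and have the following property. There are integers $m_l\to\infty$ such that the first component $a_{m_l}$ of $x_{m_l}$, started at $(0,u(0))$, satisfies*

$$(-1)^la_{m_l}(t)\ge\tfrac12\qquad\text{whenever }2/l\le t\le1.$$

*In particular, $x_m(t)$ does not converge weakly for any $t\in(0,1]$.*

**Proof.** *Step 1: the amplitudes.* For $j\ge1$, put $W_j=\omega(\delta_{j+2})$. Fix $\kappa>0$ with $\kappa W_1\le1/100$. Set $\gamma_1=\gamma_2=0$ and

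$$\gamma_k=\kappa2^{-j/2}(W_j-W_{j+1})\qquad\text{for }2^j<k\le2^{j+1}.$$

Then $(\sum_{k>2^j}\gamma_k^2)^{1/2}\le\kappa W_j$. In particular $\|\gamma\|\le1/100$, and $\|c-u(t)\|\le11$ on $\mathrm Q$. Since $W_j\to0$ and (1.4) fails,

$$\infty=\sum_j2^{j/2}W_j\le4\sum_j2^{j/2}(W_j-W_{j+1})=\frac4\kappa\sum_k\gamma_k.$$

*Step 2: condition $(E2_\omega)$, for any choice of signs.* Given $\lambda\in(0,1]$, choose $n\ge2$ with $4^{1-n}<\lambda\le4^{2-n}$, and $j\ge1$ with $2^j\le n<2^{j+1}$. Then $\delta_{j+2}<\lambda$, so $W_j\le\omega(\lambda)$.

For $\mathrm x=(a,c)\in\mathrm Q$, let $\mathrm p\in\mathrm Q$ be obtained by replacing $c_k$ with $u_k(t)$ for all $k>n$. We have

$$\|\mathrm x-\mathrm p\|\le C2^{-n}+2\kappa W_j.$$

The vector $b$ associated with $\mathrm p$ is supported on the first $n$ coordinates. The function $\Psi$ is strongly convex on that subspace, and $\nabla\Psi$ maps the subspace into itself. Hence $b=\nabla\Psi(g)$ for some $g$ in it. By Lemma 4.1 i), $A(t)\mathrm p$ contains an element of norm at most $2^{n+1}\|b\|\le C2^n$. Now (2.6) gives

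$$\|\mathrm x-J^t_\lambda\mathrm x\|\le C(\sqrt\lambda+\kappa W_j)\le C\omega(\lambda).\tag{4.22}$$

*Step 3: the signs.* We choose powers of two $N_1<n_1<N_2<n_2<\cdots$, beginning with $N_1=2$. Given $N_l$, Step 1 allows us to choose $n_l$ such that

$$\sum_{N_l<k\le n_l}\gamma_k\ge l+12\sum_{k\le N_l}\gamma_k.\tag{4.23}$$

Put $m_l=6\cdot4^{n_l}$, and choose $N_{l+1}$ with $2^{N_{l+1}}\ge10m_l$. Set $\sigma_1=\sigma_2=1$, and $\sigma_k=(-1)^l$ for $N_l<k\le N_{l+1}$.

*Step 4: the motion of $a$.* Fix $m=m_l$ and $\sigma=(-1)^l$. Define

$$V^i=\sum_{N_l<k\le n_l}\gamma_k|v^i_k|-\sum_{k\le N_l}\gamma_k|v^i_k|,\qquad Z^i=\sum_{N_l<k\le n_l}\gamma_k\psi^i_k-2\sum_{k\le N_l}\gamma_k|b^i_k|.$$

Note that $|Z^i|\le2\|\gamma\|\|b^i\|<1/4$.

On each block $n/2<k\le n$, where $n\ge4$ is a power of two, $\gamma_k$ is constant. By Lemma 4.1 iii), the sum of $5-|g^i_k|$ over the block is at least $n/2$, which is the size of the block. Therefore Lemma 4.3 i)–ii) and (4.23) give

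$$Z^i-Z^{i-1}\ge h(l-V^i).$$

Next we test the normal vector $v^i$ against the point $(\sigma,c')\in\mathrm Q$, where

$$c'_k=c^i_k+\gamma_k\sigma_k(\sigma-a^i)\frac{c^i_k}{|c^i_k|}\ \text{ if }v^i_k\ne0,\qquad c'_k=0\ \text{ otherwise}.$$

This gives $(\sigma-a^i)\big(v^i_0+\sum_k\sigma_k\gamma_k|v^i_k|\big)\le0$. If $\sigma a^i<1$, it follows that

$$\sigma(a^i-a^{i-1})\ge h\sum_k\sigma\sigma_k\gamma_k|v^i_k|\ge hV^i.$$

For the last inequality, recall that $\sigma_k=\sigma$ for $N_l<k\le N_{l+1}$, and that $v^i_k=0$ for $k>N_{l+1}$ by Lemma 4.3 iii).

Thus $\sigma a^i+Z^i$ increases by at least $lh$ at every step that ends with $\sigma a^i<1$. Let $t_i\ge1/l$. If $\sigma a^{i'}=1$ for some $i'\le i$, take the last such index. Then $\sigma a^i\ge1+Z^{i'}-Z^i\ge1/2$. If there is no such index, then $\sigma a^i\ge lt_i-Z^i\ge1/2$. Since $m_l\ge l$, linear interpolation completes the proof. △

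**Remark 4.6** With $\gamma=0$ in (4.18), the argument for (4.22) gives $(E2_\omega)$ with $\omega(\lambda)=\sqrt\lambda$. The scheme then converges by Theorem 3.5, while Proposition 4.2 excludes absolutely continuous solutions. The limit in Theorem 3.5 must therefore be understood as a generalized solution.

## 5 Application to the direct method

The direct method of [4, Section 5.2] minimizes a terminal cost $\varphi(\mathrm x^m_m)$ over the trajectories of (1.2) generated by the admissible controls. Theorem 4.5 limits how far its hypotheses can be relaxed, even when there is only one admissible control.

Let $\omega$ be a gauge violating (1.4), for example a large multiple of $(\log(e/\lambda))^{-1/2}$. Take $F(t,\mathrm x,\mathrm u)=A(t)\mathrm x$, with $A$ from Theorem 4.5, and $\varphi(a,c)=(a-1)^2$. The cost is smooth, convex and nonnegative. The states remain in a compact set, and $(E1)$, $(E2_\omega)$ and $(E3)$ hold. Nevertheless, for $l\ge2$, the discrete optimal value with $m_l$ steps is at most $1/4$ when $l$ is even, and at least $9/4$ when $l$ is odd. The discrete optimal values therefore have no limit.

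If the gauge satisfies (1.4), Theorem 3.5 rules out this behavior along any fixed control for which $(E1)$, $(D)$ and $(E2_\omega)$ hold: every continuous terminal cost then converges.

## References

[1] D. Azzam-Laouir, C. Castaing, M. D. P. Monteiro Marques, BV right continuous solutions of differential inclusions involving time dependent maximal monotone operators (2021) arXiv:2103.01113.

[2] H. Brézis, Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert, North-Holland, Amsterdam, 1973.

[3] H. Brézis, M. G. Crandall, A. Pazy, Perturbations of nonlinear maximal monotone sets in Banach space, Comm. Pure Appl. Math. 23 (1970) 123–144.

[4] L. M. Briceño-Arias, N. D. Hoang, J. Peypouquet, Existence, stability and optimality for optimal control problems governed by maximal monotone operators, J. Differential Equations 260 (2016) 733–757.

[5] M. K. Camlibel, L. Iannelli, A. Tanwani, Convergence of proximal solutions for evolution inclusions with time-dependent maximal monotone operators (2019) arXiv:1903.10803.

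[6] X. Fernique, Continuité des processus gaussiens, C. R. Acad. Sci. Paris 258 (1964) 6058–6060.

[7] A. Jourani, M. Torres-Valdebenito, Maximal monotone differential inclusions with Volterra and one-sided Lipschitz perturbations under nonlocal initial conditions and applications (2026) arXiv:2609.27414.

[8] M. Kunze, M. D. P. Monteiro Marques, BV solutions to evolution problems with time-dependent domains, Set-Valued Anal. 5 (1997) 57–72.

[9] J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, J. Differential Equations 26 (1977) 347–374.

[10] R. Picard, S. Trostorff, M. Waurick, Well-posedness via monotonicity. An overview (2014) arXiv:1401.5294.

[11] A. A. Tolstonogov, Comparison theorems for evolution inclusions with maximal monotone operators. $L^2$-theory, Sb. Math. 214 (2023) 853–877.

[12] A. A. Vladimirov, Nonstationary dissipative evolution equations in a Hilbert space, Nonlinear Anal. 17 (1991) 499–518.

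[13] A. Zygmund, Trigonometric Series, 2nd ed., Cambridge University Press, Cambridge, 1959.
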